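\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\PI}{P^{(k,s,\lambda)}_{n;I}}
\newcommand{\OA}{{\rm OA}}
\newcommand{\Lev}{{\rm Lev}}
\newcommand{\lcm}{{\rm lcm}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}

\begin{document}
\begin{frontmatter}
\title{Bounding the codimension of an orthogonal array polytope of arbitrary index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The affine hull of the frequency vectors of all orthogonal arrays with $k$ columns, $n$ symbols, strength $s$ and index $\lambda$ is determined by the set $T$ of interaction orders above $s$ that vanish in every such array. Bulutoglu restricted $T$ by a congruence that leaves exponentially many candidates, and Lee recently found $T$ for $\lambda=1$, prime power $n$ and $k\le n+1$. We treat every index. For $n\geq3$, and for $n=2$ with $s$ even, we bound $|T|$ independently of $k$, in terms of $s$ and a $p$-adic valuation of $\lambda$. In the same cases we prove, uniformly in $\lambda$, that all but $O(s)$ elements of $T$ lie within $O(s\log(nk/s))$ of $0$ or $k$. Hence the full-dimensionality conjectured by Appa, Magos and Mourtos, although false in general, holds asymptotically in $k$ for every index. We also strengthen the congruence. As a consequence, if $n\nmid\lambda\,\lcm(1,\ldots,s+1)$ and an array with $K$ columns exists, then the polytope is full-dimensional for all $k\le K-s-\log_2K$. Finally, every non-empty polytope with $n>\lambda(s+2)$ is full-dimensional.
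\end{abstract}
\end{frontmatter}

\section{Introduction}
An integer linear description (ILD) consists of linear equations and inequalities in integer variables. Integrality may force equations that do not follow from the linear relaxation. These equations have to be found before the facets of the convex hull of the feasible points can be recognized. We study them for the ILD that defines orthogonal arrays. Write $[n]=\{1,\ldots,n\}$.

\begin{defn}
Let $n\geq2$, $\lambda\geq1$, $1\le s<k$ and $N=\lambda n^s$. An {\em orthogonal array} $\OA(N,k,n,s)$ of {\em strength} $s$ and {\em index} $\lambda$ is an $N\times k$ array over $[n]$ in which any $s$ columns show each element of $[n]^s$ in exactly $\lambda$ rows.
\end{defn}

The {\em frequency vector} $\x$ of an array records how often each $a\in[n]^k$ occurs as a row. The frequency vectors of the $\OA(N,k,n,s)$ are the feasible points of the ILD
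\begin{equation}\label{eq:ild}
\sum_{a\,:\,a_v=b}x(a)=\lambda\quad(v\subseteq[k],\ |v|=s,\ b\in[n]^v),\qquad x(a)\in\Z_{\geq0}.
\end{equation}
Their convex hull is the {\em orthogonal array polytope} $\PI$. We call it {\em full-dimensional} if it has the dimension of the relaxation of~(\ref{eq:ild}), which is
\[
D=n^k-\sum_{j=0}^s\binom kj(n-1)^j .
\]

Appa, Magos and Mourtos~\cite{AMM} conjectured that for $\lambda=1$ the polytope is either empty or full-dimensional. Bulutoglu~\cite[Theorem~1]{B} proved that a non-empty $\PI$ satisfies
\begin{equation}\label{eq:dim}
\dim(\PI)=D-\sum_{d\in T}\binom kd(n-1)^d
\end{equation}
for a set $T\subseteq\{s+1,\ldots,k\}$ whose elements obey
\begin{equation}\label{eq:old}
\lambda\binom{d-1}{s}\equiv0\pmod n .
\end{equation}
For $n=2$ and even $s$ he showed in addition that $T$ is made of pairs $\{d-1,d\}$ with $d$ even, and possibly of the element $k$. For fixed $n$ and $s$, a positive proportion of all $d$ satisfy~(\ref{eq:old}). So this theorem allows $|T|$ to grow linearly with $k$, leaves exponentially many candidates for $T$, and gives full-dimensionality for only finitely many $k$.

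Lee~\cite{Lee} disproved the conjecture. For $\lambda=1$, prime power $n$ and $k\le n+1$, he showed that it fails exactly when $(k,s)=(n+1,n-1)$. He also found a second family of exceptions with $k=n+2$, and used products to obtain full-dimensional cases for other $n$. These results concern index one. Table~\ref{tab} compares the conditions for full-dimensionality in~\cite{B,Lee} with those proved here.

\begin{table}[t]
\caption{Conditions under which a non-empty $\PI$ is full-dimensional. Here $K$ is any number such that an $\OA(N,K,n,s)$ exists.}\label{tab}
\centering\small
\begin{tabular}{lll}
\hline
Index & Further conditions & Reference\\
\hline
any & (\ref{eq:old}) fails for all $s<d\le k$ & Bulutoglu~\cite{B}\\
$\lambda=1$ & $n$ a prime power, $k\le n+1$, & Lee~\cite{Lee}\\
 & \quad $(k,s)\neq(n+1,n-1)$ & \\
$n\nmid\lambda\,\lcm(1,\ldots,s+1)$ & $k\le K-s-\log_2K$ & Corollary~\ref{cor:full}\\
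$\lambda<n/(s+2)$ & none & Theorem~\ref{thm:main}(v)\\
$\lambda n^s\geq(nk/s)^{Cs}$ & none & Theorem~\ref{thm:main}(v)\\
\hline
\end{tabular}
\end{table}

Throughout the paper, $p$ is any prime divisor of $n$ and $\nu$ is the $p$-adic valuation, with $\nu(0)=\infty$. We put $e=\nu(n)$ and $q=p^e$. If $n\geq3$, then $p$ can be chosen so that $q\geq3$. The set $T$ is specified in Section~\ref{sec:J}. Our main result is the following theorem, in which $K=k$ may be taken whenever $\PI\neq\emptyset$.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that an $\OA(N,K,n,s)$ exists, where $K\geq k$. Then~(\ref{eq:dim}) holds, and $T$ satisfies the following.
\begin{enumerate}
\item[(i)] If $d\in T$ and $h=\max(0,K-d-s)$, then $\lambda\binom{d-1}s$ is divisible by
\[
\gcd\left(n\binom d{s+1},\,n^2\binom d{s+2},\ldots,n^h\binom d{s+h},\,n^{h+1}\right).
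\]
\item[(ii)] Let $q\geq3$, and let $m$ be the largest integer with $\nu(n^m/m!)\le\nu(N)$. Then
\[
|T|\le2m-s\le3s+4\nu(\lambda)/e,
\]
and at most $m-s$ elements $d\in T$ satisfy $d\le K-(m+1)(1+\log_qK)$.
\item[(iii)] If $n=2$, then $T$ has at most $2\nu(N)-\lfloor s/2\rfloor$ even elements. If moreover $s$ is even, then $|T|\le3s+4\nu(\lambda)+1$.
\item[(iv)] Let $W=Cs\ln(nk/s)$. Then $T$ has at most $Cs$ elements in $[W,k-W]$, unless $n=2$, $s$ is odd and $T$ contains every odd integer in $(s,k]$. In that case the bound holds for the even elements of $T$.
\item[(v)] If $n>\lambda(s+2)$ or $N\geq(nk/s)^{Cs}$, then $T=\emptyset$.
\end{enumerate}
\end{thm}

The modulus in (i) is a multiple of $n$, so (i) contains~(\ref{eq:old}). The bounds on $|T|$ in (ii) and (iii) do not depend on $k$. Part (iv) does not depend on $\lambda$, and it leaves only $(nk)^{O(s)}$ candidates for $T$. The theorem has the following consequences for the conjecture.

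\begin{cor}\label{cor:full}
Assume that $q^j\nmid\lambda(s+j)$ for all $j\geq1$, or that $n=s=2$ and $\lambda$ is odd. If an $\OA(N,K,n,s)$ exists, then $\PI$ is full-dimensional for
\[
s<k\le K-s-\log_qK .
\]
The first assumption holds for some $p$ whenever $n\nmid\lambda\,\lcm(1,\ldots,s+1)$.
\end{cor}

\begin{cor}\label{cor:asym}
Fix $n$ and $s$. If $n\geq3$ or $s$ is even, then every non-empty $\PI$ has dimension $(1-O(k^{-1/2}))D$, uniformly in $\lambda$. If $n=2$ and $s$ is odd, then the dimension is $(1-O(k^{-1/2}))D$ or $(\frac12+O(k^{-1/2}))D$.
\end{cor}

The rest of the paper is arranged as follows. Section~\ref{sec:J} describes $T$ by $J$-characteristics. Section~\ref{sec:avg} averages $J$-characteristics with integer weights, which keeps their divisibility properties, and then counts vanishing orders $p$-adically. Section~\ref{sec:rad} counts vanishing orders in terms of the number of rows. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and its corollaries. Section~\ref{sec:disc} gives examples and states what remains open.

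\section{ANOVA and $J$-characteristics}\label{sec:J}
The material in this section is from~\cite{B}. For $u\subseteq[k]$, let $L_u\subseteq(\mathbb R^n)^{\otimes k}=\mathbb R^{[n]^k}$ be the tensor product whose $l$th factor is ${\bf1}^\perp$ for $l\in u$ and ${\rm Span}({\bf1})$ otherwise. The spaces $U_d=\bigoplus_{|u|=d}L_u$, $0\le d\le k$, are mutually orthogonal, and $\dim(U_d)=\binom kd(n-1)^d$. They are pairwise non-equivalent irreducible representations of the group $S_n\wr S_k$ of column and symbol permutations~\cite[Section~4]{B}. We write $\z^{(d)}$ for the component of a vector $\z$ in $U_d$.

For an array with frequency vector $\x$ and a point $a\in[n]^k$, let $N_v(a)$ be the number of rows that agree with $a$ on the columns in $v$. The projection of $n^k\x$ onto $L_u$ is the {\em $J$-characteristic}
\begin{equation}\label{eq:J}
J_u(a)=(-1)^{|u|}\sum_{v\subseteq u}(-n)^{|v|}N_v(a).
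\end{equation}
It depends only on the columns in $u$. The array has strength $s$ if and only if $J_u=0$ for $1\le|u|\le s$. In that case $n^{|v|}N_v(a)=N$ for $|v|\le s$. Since $\sum_{i\le s}(-1)^i\binom di=(-1)^s\binom{d-1}s$, we get for $|u|=d>s$
\begin{equation}\label{eq:J2}
(-1)^dJ_u(a)=(-1)^sN\binom{d-1}s+\sum_{v\subseteq u,\ |v|>s}(-n)^{|v|}N_v(a).
\end{equation}

Let $T$ be the set of $d\in\{s+1,\ldots,k\}$ such that $\x^{(d)}=0$ for every feasible point $\x$ of~(\ref{eq:ild}).

\begin{lem}\label{lem:T}
Let $\PI\neq\emptyset$. Then~(\ref{eq:dim}) holds, and so do the following.
\begin{enumerate}
\item[(a)] In every $\OA(N,K,n,s)$ with $K\geq k$, we have $J_u=0$ whenever $|u|\in[s]\cup T$.
\item[(b)] If $n=2$, $s$ is even, and $d\in T$ is odd and less than $k$, then $d+1\in T$.
\end{enumerate}
\end{lem}
\begin{proof}
The average of the orbit of a feasible point is $Nn^{-k}{\bf1}$. So $\dim(\PI)$ is the dimension of the span of the vectors $\x-Nn^{-k}{\bf1}=\sum_{d>s}\x^{(d)}$ with $\x$ feasible. This span is invariant, hence it is the sum of the $U_d$ with $d>s$ and $d\notin T$. This gives~(\ref{eq:dim}). For (a), restrict the array to $k$ columns that include $u$.

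For (b), use the symbols $\pm1$. Up to sign, $J_u$ is the sum over the rows of the product of the entries in $u$. Multiply all columns other than column $l$ by column $l$. The new $J_u$ is, up to sign, the old $J_{u\cup\{l\}}$ if $|u|$ is odd and $l\notin u$, the old $J_{u\setminus\{l\}}$ if $|u|$ is even and $l\in u$, and the old $J_u$ otherwise. As $s$ is even, the new array has strength $s$. Its $J$-characteristics of order $d$ therefore vanish, and (b) follows.
\end{proof}

\section{Averaging $J$-characteristics with integer weights}\label{sec:avg}
Let $\mathcal R_K$ be the set of functions on the subsets of $[K]$ of the form
\begin{equation}\label{eq:R}
F(u)=\sum_{v\subseteq u}n^{|v|}f_v,\qquad f_v\in\Z .
\end{equation}
These are the polynomials with integer coefficients in $nX_1,\ldots,nX_K$, evaluated at the indicator vector of $u$. Substituting $n-nX_l$ for $nX_l$ shows that $F^*(u)=F([K]\setminus u)$ lies in $\mathcal R_K$ whenever $F$ does. We call $d\in\{0,\ldots,K\}$ a {\em zero level} of $F$ if $F(u)=0$ for all $u$ with $|u|=d$.

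By~(\ref{eq:J}), signed $J$-characteristics at a fixed point have the form~(\ref{eq:R}). Taking the ordinary mean over all $d$-subsets would introduce denominators. We avoid them by using the theorem on integral designs of Graver and Jurkat~\cite{GJ} and Wilson~\cite{W73,W90}.

\begin{thm}[\cite{GJ,W73,W90}]\label{thm:W}
Let $0\le t\le d\le K-t$, and let $b$ be an integer function on the $t$-subsets of $[K]$. Suppose that $\binom{d-|w|}{t-|w|}$ divides $\sum_{v\supseteq w}b(v)$ for every $w\subseteq[K]$ with $|w|\le t$. Then there are integers $\gamma_u$, indexed by the $d$-subsets of $[K]$, such that $\sum_{u\supseteq v}\gamma_u=b(v)$ for every $t$-subset $v$.
\end{thm}

\begin{lem}\label{lem:gamma}
There are integers $\gamma_u$, $u\subseteq[K]$, such that $\gamma_\emptyset=1$ and
\begin{equation}\label{eq:gamma}
\sum_{u\supseteq w,\ |u|=d}\gamma_u=\binom d{|w|}\gamma_w\qquad\text{whenever }|w|\le d\le K-|w|.
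\end{equation}
In particular, $\sum_{|u|=d}\gamma_u=1$ for $0\le d\le K$.
\end{lem}
\begin{proof}
We define $\gamma$ on $d$-subsets by induction on $d$. For $d\geq1$ put $t=\min(d-1,K-d)$, so that $2t<K$, and put $b(v)=\binom dt\gamma_v$ for $|v|=t$. If $|w|=i\le t$, then the induction hypothesis gives
\[
\sum_{v\supseteq w}b(v)=\binom dt\binom ti\gamma_w=\binom{d-i}{t-i}\binom di\gamma_w .
\]
So Theorem~\ref{thm:W} provides the $\gamma_u$ with $|u|=d$. The left side then equals $\binom{d-i}{t-i}\sum_{u\supseteq w,|u|=d}\gamma_u$, which proves~(\ref{eq:gamma}) for $|w|\le t$. The only other case is $|w|=d$, and it is trivial.
\end{proof}

To a function $F$ as in~(\ref{eq:R}) we attach the polynomial
\begin{equation}\label{eq:g}
g(X)=\sum_{i=0}^Kn^iM_i\binom Xi,\qquad M_i=\sum_{|v|=i}\gamma_vf_v\in\Z .
\end{equation}

\begin{lem}\label{lem:g}
For $0\le d\le K$ we have $\sum_{|u|=d}\gamma_uF(u)\equiv g(d)\pmod{n^{K-d+1}}$. If $d\le K/2$, then the two sides are equal.
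\end{lem}
\begin{proof}
The difference of the two sides is
\[
\sum_{|v|\le d}n^{|v|}f_v\left(\sum_{u\supseteq v,\ |u|=d}\gamma_u-\binom d{|v|}\gamma_v\right).
\]
By~(\ref{eq:gamma}), only sets with $K-d<|v|\le d$ contribute.
\end{proof}

Next we bound the number of zeros of $g$. Counting zeros by the valuations of coefficients is the idea of Strassmann's theorem~\cite{S}, and a related argument underlies Ward's bound for divisible codes~\cite{Ward}. Recall Legendre's estimate $\nu(i!)\le(i-1)/(p-1)$ for $i\geq1$. If $q\geq3$, then $e(p-1)\geq2$, and hence
\begin{equation}\label{eq:leg}
\nu(n^i/i!)\geq ie/2\qquad(i\geq0).
\end{equation}
For $q\geq3$ define $\pi(r)=\min_{i\geq r}\nu(n^i/i!)$, and for $n=2$ define $\pi(r)=r$. Since $\nu(n^{i+1}/(i+1)!)\le\nu(n^i/i!)+e$, in both cases
\begin{equation}\label{eq:pi}
\pi(0)=0,\qquad\pi(r)\le\pi(r-1)+e,\qquad\pi(r)\le re .
\end{equation}

\begin{lem}\label{lem:dd}
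Let $q\geq3$ and $g(X)=\sum_in^iM_i\binom Xi$, a finite sum with $M_i\in\Z$. For distinct integers $j_0,\ldots,j_r$,
\begin{equation}\label{eq:dd}
\nu\left(\sum_{l=0}^r\frac{g(j_l)}{\prod_{l'\neq l}(j_l-j_{l'})}\right)\geq\pi(r).
\end{equation}
In particular, if $g$ has $r$ distinct integer zeros, then $p^{\pi(r)}$ divides $g(j)$ for all $j\in\Z$.
\end{lem}
\begin{proof}
The sum is a divided difference of order $r$. This linear operation annihilates polynomials of degree less than $r$ and maps $\Z[X]$ into $\Z$. Now~(\ref{eq:dd}) follows because $n^i\binom Xi$ has degree $i$ and lies in $(n^i/i!)\Z[X]$. For the last statement, take the $r$ zeros and $j$ as the nodes.
\end{proof}

We now transfer this statement from $g$ to $F$.

\begin{thm}\label{thm:padic}
Let $\beta=1$ if $q\geq3$, and $\beta=2$ if $n=2$. Suppose that $F\in\mathcal R_K$ has $r$ zero levels that are at most $K/2$ and congruent to $\epsilon$ modulo $\beta$. Then $p^{\pi(r)}$ divides $F(u)$ whenever $|u|\equiv\epsilon\pmod\beta$. The same conclusion holds if the $r$ zero levels are instead at least $K/2$.
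\end{thm}
\begin{proof}
The last statement follows from the first by passing to $F^*$. We prove the first by induction on $r$, the case $r=0$ being trivial. Call a subset of $[K]$ {\em admissible} if its size is congruent to $\epsilon$ modulo $\beta$.

First, let $l\neq l'$. For $u\subseteq[K]\setminus\{l,l'\}$ put
\[
F'(u)=\frac{F(u\cup\{l\})-F(u\cup\{l'\})}n=\sum_{v\subseteq u}n^{|v|}\left(f_{v\cup\{l\}}-f_{v\cup\{l'\}}\right).
\]
Then $F'\in\mathcal R_{K-2}$. Each positive zero level $j\le K/2$ of $F$ gives the zero level $j-1\le(K-2)/2$ of $F'$. By induction, $p^{\pi(r-1)}$ divides $F'(u)$ when $|u|\equiv\epsilon-1\pmod\beta$. By~(\ref{eq:pi}), exchanging one element of an admissible set does not change $F$ modulo $p^{\pi(r)}$. So on admissible sets, $F(u)$ modulo $p^{\pi(r)}$ depends only on $|u|$.

Second, let $u$ be admissible with $|u|=d\le K/2$. The weights $\gamma$ of the $d$-subsets are integers with sum $1$, so Lemma~\ref{lem:g} gives $F(u)\equiv g(d)\pmod{p^{\pi(r)}}$. The same lemma shows that $g$ vanishes at the $r$ zero levels. If $q\geq3$, then $p^{\pi(r)}$ divides $g(d)$ by Lemma~\ref{lem:dd}. If $n=2$, take $\epsilon\in\{0,1\}$, and define a linear map $\mathcal L:\Z[Y]\to\Z$ by $\mathcal L(Y^i)=M_i$, where $M_i=0$ for $i>K$. Then $g(j)=\mathcal L((1+2Y)^j)$ for integers $j\geq0$. Hence for integers $t\geq0$,
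\[
g(2t+\epsilon)=\mathcal L\left((1+2Y)^\epsilon(1+4(Y+Y^2))^t\right)=\sum_{i=0}^K4^iM_i'\binom ti,
\]
where $M'_i=\mathcal L((1+2Y)^\epsilon(Y+Y^2)^i)\in\Z$. Since $\nu(4^i/i!)\geq i$, Lemma~\ref{lem:dd} with $4$ in place of $n$ shows that $2^r$ divides $g(d)$. In both cases $p^{\pi(r)}$ divides $F(u)$.

Finally, let $u$ be admissible with $|u|>K/2$. Then $|u|$ exceeds $r$ non-negative integers in its residue class, so $|u|\geq\beta r$. Choose disjoint $\beta$-subsets $B_1,\ldots,B_r$ of $u$. By inclusion and exclusion,
\[
\sum_{I\subseteq[r]}(-1)^{|I|}F\Bigl(u\setminus\bigcup_{i\in I}B_i\Bigr)=\sum_{\substack{v\subseteq u\\ v\cap B_i\neq\emptyset\ \forall i}}n^{|v|}f_v\equiv0\pmod{n^r}.
\]
All sets on the left are admissible, and $p^{\pi(r)}$ divides $n^r$. Induction on $|u|$ finishes the proof.
\end{proof}

\section{Reducing a frequency vector to a radial function}\label{sec:rad}
Theorem~\ref{thm:padic} says little when $\lambda$ is divisible by a high power of $n$. In this section we use the size of the support instead. Differences of slices are a standard tool for such problems. See Valyuzhenich and Vorob'ev~\cite{VV} for minimum supports of functions whose non-zero components lie in an interval of orders. Here the vanishing orders may form any set.

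For a real function $\z$ on $[n]^k$ put $\Lev(\z)=\{d:\z^{(d)}\neq0\}$. We call $\z$ {\em radial} if $z(a)$ depends only on the Hamming distance from $a$ to some fixed point. For $k=0$ every function is radial.

\begin{defn}
Let $u\subseteq[k]$ and $(|u|,j)\in\{(1,0),(1,1),(2,1)\}$. Let $\phi$ be a function on $[n]^u$ that lies in the space $U_j$ of these coordinates. The function $z'(b)=\sum_{a\in[n]^u}\phi(a)z(a,b)$ on $[n]^{[k]\setminus u}$ is a {\em contraction} of $\z$ with {\em shift} $j$.
\end{defn}

Since $\phi\otimes U_d\subseteq U_{d+j}$, every contraction satisfies
\begin{equation}\label{eq:lev}
\Lev(\z')+j\subseteq\Lev(\z).
\end{equation}

\begin{lem}\label{lem:contract}
Let $\z\neq0$ have support of size $\sigma$. Then $\z$ is radial, or it has a non-zero contraction with support of size at most $4\sigma/5$.
\end{lem}
\begin{proof}
Suppose that every contraction with support of size at most $4\sigma/5$ is zero.

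Let $n=2$, with symbols $\pm1$, and let $l\geq2$. The functions $a_1+a_l$ and $a_1-a_l$ lie in $U_1$ and have disjoint supports. So one of the two contractions has support of size at most $\sigma/2$, and is therefore zero. After renaming the symbols in coordinate $l$ if necessary, it is the second one. This says that $\z$ is invariant under exchanging coordinates $1$ and $l$. Doing this for each $l$ makes $\z$ symmetric in all coordinates, hence radial.

Let $n\geq3$, and fix a coordinate $l$. Let $\z_1,\ldots,\z_n$ be the slices obtained by fixing $a_l$. Rename the symbols so that their support sizes satisfy $\sigma_1\le\cdots\le\sigma_n$. Differences of slices are contractions with shift $1$. For $1<i<n$ we have $\sigma_1+\sigma_i\le2\sigma/3$, so $\z_i=\z_1$. If also $\z_n=\z_1$, then the sum of the slices would be a non-zero contraction with support of size $\sigma/n$. Hence $\z_n\neq\z_1$, which forces $\sigma_1+\sigma_n>4\sigma/5$. Thus $(n-2)\sigma_1<\sigma/5$, and so $(n-1)\sigma_1<2\sigma/5$.

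Do this in every coordinate. Then $z(a)$ depends only on $\{l:a_l=n\}$, and for each $l$ fewer than $2\sigma/5$ points of the support have $a_l\neq n$. For $l\neq l'$, the function $\delta_{a_l,n}-\delta_{a_{l'},n}$ lies in $U_1$ and vanishes when $a_l=a_{l'}=n$. Its contraction has support of size less than $4\sigma/5$, so it is zero. This contraction is $(n-1)(z(n,1,b)-z(1,n,b))$. Hence $\z$ is invariant under exchanging $l$ and $l'$, and it is radial about $(n,\ldots,n)$.
\end{proof}

\begin{thm}\label{thm:support}
Let $\z\neq0$ be a function on $[n]^k$ with support of size at most $\sigma$. Put $t=\log_{5/4}\sigma$ and assume $k\geq4t$. Let $S$ be a non-empty set of integers in $[t,k-t]$ that is disjoint from $\Lev(\z)$. If $n=2$, assume that all elements of $S\cup\Lev(\z)$ have the same parity. Then for some integer $r\geq|S|$,
\[
\max\left(2,\frac{nk}{4r}\right)^r\le\sigma .
\]
\end{thm}
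\begin{proof}
At most $t$ applications of Lemma~\ref{lem:contract} give a non-zero radial function $\z'$ on $[n]^{k'}$ with support of size at most $\sigma$. Let $j$ be the sum of the shifts. Then $j\le t$ and $k-k'-j\le t$. So $k'\geq k/2$ and $S-j\subseteq\{0,\ldots,k'\}$. By~(\ref{eq:lev}), $S-j$ is disjoint from $\Lev(\z')$.

Let $c_i$ be the value of $\z'$ at distance $i$ from its center, and let $\boldsymbol\delta$ be the indicator of the center. The distance-$i$ matrix of the Hamming scheme acts on $U_d$ as the scalar $\kappa_i(d)$, where $\kappa_i$ is the Krawtchouk polynomial of degree $i$~\cite{Del}. Hence
\[
\z'^{(d)}=\Bigl(\sum_ic_i\kappa_i(d)\Bigr)\boldsymbol\delta^{(d)},\qquad\boldsymbol\delta^{(d)}\neq0\qquad(0\le d\le k').
\]
If $n\geq3$, let $r$ be the largest $i$ with $c_i\neq0$. The coefficient above is a polynomial in $d$ of degree $r$ that vanishes on $S-j$, so $r\geq|S|$.

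If $n=2$, let $r$ be the largest value of $\min(i,k'-i)$ with $c_i\neq0$. We have $\kappa_{k'-i}(d)=(-1)^d\kappa_i(d)$. So on the parity class that contains $(S-j)\cup\Lev(\z')$, the coefficient agrees with a polynomial of degree at most $r$. This polynomial is non-zero because $\z'\neq0$, and again $r\geq|S|$.

In both cases $\sigma\geq\binom{k'}r(n-1)^r\geq((n-1)k'/r)^r$, and $(n-1)k'/r$ is at least $2$ and at least $nk/(4r)$.
\end{proof}

\section{Restricting the possible values of $\dim(\PI)$}\label{sec:main}
We first treat small and large indices. The next proof is the usual inclusion and exclusion computation for the weights of an MDS code, with an estimate for the additional rows present when $\lambda>1$.

\begin{lem}\label{lem:small}
Let $n>\lambda(s+2)$, and let $a$ be a row of an $\OA(N,k,n,s)$. Then $J_u(a)>0$ whenever $|u|>s$.
\end{lem}
\begin{proof}
Let $d=|u|$. If $d=s+1$, then~(\ref{eq:J2}) gives $J_u(a)\geq n^s(n-\lambda)>0$. Let $d\geq s+2$ and $Q=n-1\geq s+2$. Put $R(t)=\sum_{i>s}\binom ti(-n)^i$. Then $R(t)=0$ for $0\le t\le s$, and Pascal's rule gives $R(t+1)=-QR(t)+(-n)^{s+1}\binom ts$. So for $t>s$,
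\[
R(t)=(-1)^tn^{s+1}Q^{t-s-1}b_t,\qquad b_t=\sum_{l=0}^{t-s-1}(-1)^l\binom{s+l}sQ^{-l}.
\]
The numbers $\binom{s+l}sQ^{-l}$ decrease with $l$, since consecutive ratios are at most $(s+1)/Q$. This has three consequences:
\[
1-\frac{s+1}Q\le b_t\le1,\qquad\binom{d-1}s\le(s+1)Q^{d-s-2},\qquad
\frac{Q^t}{\binom ts}\le\frac{Q^{d-1}}{\binom{d-1}s}\quad(s\le t<d).
\]
For a row $c$, let $t(c)$ be the number of columns in $u$ where $c$ agrees with $a$. By~(\ref{eq:J2}),
\[
n^{-s}J_u(a)=(-1)^{d-s}\lambda\binom{d-1}s+n\sum_{c\,:\,t(c)>s}(-1)^{d-t(c)}Q^{t(c)-s-1}b_{t(c)}.
\]
Strength $s$ gives $\sum_c\binom{t(c)}s=\lambda\binom ds$, and the row $a$ contributes $\binom ds$ to this sum. Therefore
\[
\sum_{c\,:\,s<t(c)<d}Q^{t(c)-s-1}\le Q^{d-s-2}(\lambda-1)\frac d{d-s}\le Q^{d-s-2}\,\frac{(\lambda-1)(s+2)}2 .
\]
Each row with $t(c)=d$ contributes at least $nQ^{d-s-2}(n-s-2)$, and there is such a row. Hence
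\[
\frac{J_u(a)}{n^sQ^{d-s-2}}\geq n\left(n-\frac{(\lambda+1)(s+2)}2\right)-\lambda(s+1)\geq n-\lambda(s+1)>0.\qedhere
\]
\end{proof}

For large indices we use the existence statement contained in Theorem~1.2 of Kuperberg, Lovett and Peled~\cite{KLP}. Since $nk/s\geq2$, their constants can be collected in the exponent.

\begin{thm}[\cite{KLP}]\label{thm:KLP}
There is an absolute constant $c_0\geq1$ such that an $\OA(N,k,n,s)$ exists whenever $n^s$ divides $N$ and $\min(N,n^k-N)\geq(nk/s)^{c_0s}$.
\end{thm}

\begin{lem}\label{lem:large}
There is an absolute constant $c_1$ such that $T=\emptyset$ whenever $N\geq(nk/s)^{c_1s}$.
\end{lem}
\begin{proof}
Fix a positive integer $A\geq c_0\log_2(4A)+2$. Put $H=(Ank/s)^{c_0s}\geq n^s$ and $\lambda_0=\lceil H/n^s\rceil$. Since $(k/s)^s\le2^k$, we have
\[
H\le(2An)^{c_0k}\le n^{c_0k\log_2(4A)}\le n^{Ak}/4 .
\]
If $\lambda_0\le\mu<2\lambda_0$, then $H\le\mu n^s\le3H$. So Theorem~\ref{thm:KLP} gives an array of index $\mu$ with $Ak$ columns. Deleting columns and stacking arrays gives an array with $k$ columns for every index $\mu\geq\lambda_0$.

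Let $\lambda\geq2^s\lambda_0$. With ${\bf e}_1,{\bf e}_2$ the first two unit vectors of $\mathbb R^n$, consider the standard trade
\[
\z=({\bf e}_1-{\bf e}_2)^{\otimes(s+1)}\otimes{\bf e}_1^{\otimes(k-s-1)}.
\]
Its marginals on any $s$ coordinates vanish, and its projection onto $L_{[d]}$ is non-zero for $s<d\le k$. It has $2^s$ negative entries, each equal to $-1$. Take $2^s$ arrays whose indices sum to $\lambda$. Rename symbols so that the $i$th array has the position of the $i$th negative entry as a row. If $\x$ is the sum of their frequency vectors, then $\x$ and $\x+\z$ are both feasible, so $T=\emptyset$. Finally, $2^s\lambda_0n^s\le2^{s+1}H\le(nk/s)^{c_1s}$ for an absolute constant $c_1$.
\end{proof}

We can now prove the results stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation~(\ref{eq:dim}) is in Lemma~\ref{lem:T}, and (v) follows from Lemmas~\ref{lem:small} and~\ref{lem:large}. Fix an $\OA(N,K,n,s)$ and a point $a\in[n]^K$, and put $F(u)=(-1)^{|u|}J_u(a)$. By~(\ref{eq:J}), $F\in\mathcal R_K$ with $f_v=(-1)^{|v|}N_v(a)$, and $F(\emptyset)=N$. By Lemma~\ref{lem:T}(a), every element of $[s]\cup T$ is a zero level of $F$. Let $g$ be as in~(\ref{eq:g}). Lemmas~\ref{lem:gamma} and~\ref{lem:g} give
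\begin{equation}\label{eq:gz}
n^iM_i=(-1)^iN\quad(0\le i\le s),\qquad g(d)\equiv0\pmod{n^{K-d+1}}\quad(d\in[s]\cup T).
\end{equation}

(i) If $h=0$, reduce~(\ref{eq:J2}) modulo $n^{s+1}$. If $h\geq1$, then $K-d+1=s+h+1$. Dividing $g(d)$ by $n^s$ and using~(\ref{eq:gz}), we get
\[
(-1)^s\lambda\binom{d-1}s+\sum_{i=1}^hn^iM_{s+i}\binom d{s+i}\equiv0\pmod{n^{h+1}},
\]
which implies (i).

(ii) By~(\ref{eq:leg}), $m$ exists and $s\le m\le2\nu(N)/e=2s+2\nu(\lambda)/e$. By the definition of $m$, we have $\pi(m+1)>\nu(N)$. Since $F(\emptyset)=N$, Theorem~\ref{thm:padic} shows that $F$ has at most $m$ zero levels in $[0,K/2]$ and at most $m$ in $[K/2,K]$. Thus $s+|T|\le2m$, which gives the bounds on $|T|$.

Suppose that $m-s+1$ elements of $T$ are at most $K-(m+1)(1+\log_qK)$. Together with $1,\ldots,s$ they form positive integers $j_1,\ldots,j_{m+1}$, all obeying that bound. By~(\ref{eq:gz}),
\[
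\nu(g(j_l))>(m+1)e+(m+1)\log_pK\qquad(1\le l\le m+1).
\]
Apply~(\ref{eq:dd}) with $r=m+1$ and $j_0=0$. Every denominator has valuation between $0$ and $(m+1)\log_pK$. So the terms with $l\geq1$ have valuation greater than $(m+1)e\geq\pi(m+1)$. The term with $l=0$ has valuation at most $\nu(g(0))=\nu(N)<\pi(m+1)$. This contradicts~(\ref{eq:dd}).

(iii) By Theorem~\ref{thm:padic} with $\epsilon=0$, the function $F$ has at most $2\nu(N)$ even zero levels. Of these, $\lfloor s/2\rfloor$ lie in $[s]$. If $s$ is even, then Lemma~\ref{lem:T}(b) gives $|T|\le2(2\nu(N)-s/2)+1=3s+4\nu(\lambda)+1$.

(iv) We may assume $T\neq\emptyset$. Put $\Lambda=nk/s\geq2$, $c_2=c_1+1$ and $\sigma=\Lambda^{c_2s}$. Lemma~\ref{lem:large} gives $2N\le\sigma$. Let $t=\log_{5/4}\sigma$, and take $C$ so large that $W\geq2t$. If $[W,k-W]$ is empty there is nothing to prove, so assume $k\geq4t$.

If $n\geq3$, let $\z$ be a feasible point and $S=T\cap[W,k-W]$. If $n=2$, use the symbols $\pm1$. For a feasible $\x$ and $\epsilon\in\{0,1\}$, put $z(a)=x(a)+(-1)^\epsilon x(-a)$, so that $\z=2\sum_{d\equiv\epsilon\,(2)}\x^{(d)}$. Let $S$ consist of the elements of $T\cap[W,k-W]$ of parity $\epsilon$.

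Suppose that $\z\neq0$ and $S\neq\emptyset$. Let $r\geq|S|$ be given by Theorem~\ref{thm:support}. Put $y=r/s$ and $B=\ln\max(2,\Lambda/(4y))\geq\ln2$. Then
\[
yB\le c_2\ln\Lambda\le c_2(B+\ln(4y)).
\]
So $y\le1$ or $y\le c_2(1+\log_2(4y))$. Hence $y$ is bounded by an absolute constant $c_3$, and $|S|\le c_3s$.

This proves (iv) for $n\geq3$. For $n=2$ it bounds the number of even elements, because $\x^{(0)}\neq0$. If $s$ is even, then by Lemma~\ref{lem:T}(b) the odd elements of $T\cap[W,k-W]$ outnumber the even ones by at most one. If $s$ is odd and some odd $d\in(s,k]$ is not in $T$, choose $\x$ with $\x^{(d)}\neq0$. Then $\z\neq0$ for $\epsilon=1$, and the bound applies to the odd elements as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
Suppose that $d\in T$. For $i\geq1$ we have the identities
\[
(s+i)\binom{s+i-1}s\binom d{s+i}=d\binom{d-1}s\binom{d-1-s}{i-1}
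\]
and
\[
\frac1{(s+i)\binom{s+i-1}s}=\int_0^1\xi^s(1-\xi)^{i-1}\,d\xi=\sum_{j=1}^i\frac{(-1)^{j-1}}{s+j}\binom{i-1}{j-1}.
\]
Together they give
\[
\nu\left(n^i\binom d{s+i}\right)\geq\nu\left(\binom{d-1}s\right)+ie-\max_{1\le j\le i}\nu(s+j).
\]
Under the first assumption, $\nu(\lambda)+\nu(s+j)<je\le ie$ for $j\le i$. Hence
\begin{equation}\label{eq:strict}
\nu\left(n^i\binom d{s+i}\right)>\nu\left(\lambda\binom{d-1}s\right)\qquad(i\geq1).
\end{equation}
If $n=s=2$ and $\lambda$ is odd, then $\max_{j\le i}\nu(2+j)<i$ for $i\neq2$. For $i=2$ we have $4\binom d4=\binom{d-1}2d(d-3)/3$, and $d(d-3)$ is even. So~(\ref{eq:strict}) holds in this case too.

By~(\ref{eq:strict}) and Theorem~\ref{thm:main}(i), $q^{h+1}$ divides $\lambda\binom{d-1}s$. Both assumptions imply $\nu(\lambda)<e$, and Kummer's theorem gives $\nu\bigl(\binom{d-1}s\bigr)\le\log_pK$. Therefore $K-d-s\le h<\log_qK$. So $d>K-s-\log_qK\geq k$, a contradiction.

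Finally, if $n\nmid\lambda\,\lcm(1,\ldots,s+1)$, then $\nu(\lambda)+\lfloor\log_p(s+1)\rfloor<e$ for some $p$. Since $s+j\le p^{j-1}(s+1)$, we get $\nu(\lambda(s+j))<e+j-1\le je$ for all $j\geq1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
The numbers $n^{-k}\binom kd(n-1)^d$ form a binomial distribution with success probability $1-1/n$. Each of them is $O(k^{-1/2})$. Since $W=O(\log k)$, their sum over $d\notin[W,k-W]$ is exponentially small in $k$, and so is $1-D/n^k$. For $n=2$ their sum over odd $d$ is $1/2$. Now apply~(\ref{eq:dim}) and Theorem~\ref{thm:main}(iv).
\end{proof}

\section{Examples and discussion}\label{sec:disc}
The exceptional case in Theorem~\ref{thm:main}(iv) does occur for $s=3$; see~\cite[Example~1]{B}. The next example shows that Corollary~\ref{cor:full} cannot be extended to all $k\le K$.

\begin{ex}
Let $n=s=2$, let $4\lambda\geq8$ be the order of a Hadamard matrix, and let $k=K=4\lambda-1$. Appending a column of ones to any $\OA(4\lambda,k,2,2)$ over $\{\pm1\}$ gives a Hadamard matrix. So any two rows differ in exactly $2\lambda$ positions, and all rows have the same product. Hence $J_u(a)=\pm J_{[k]\setminus u}(a)$, and $k-2,k-1\in T$.
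\end{ex}

Outside its exceptional case, Theorem~\ref{thm:main}(iv) gives $|T|=O(s\log(nk/s))$ for every index. For a fixed prime power $n\geq3$, this order is attained along the following family. The computation is the known analysis of equality in the Bierbrauer--Friedman bound; see~\cite{Kro}. The case $r=2$ is Lee's first family of exceptions.

\begin{ex}
Let $r\geq2$, $k=(n^r-1)/(n-1)$, $s=n^{r-1}-1$ and $N=n^{k-r}$. The Hamming code is an $\OA(N,k,n,s)$. If ${\bf A}$ is the distance-one matrix, then ${\bf A}+{\bf I}$ acts on $U_d$ as $n(s+1-d)$. So every feasible $\x$ satisfies
\[
N\le\x^\top({\bf A}+{\bf I})\x=N-n\sum_{d>s+1}(d-s-1)\|\x^{(d)}\|^2 .
\]
Thus $T=\{s+2,\ldots,k\}$ and $|T|=s/(n-1)$, while $k/s\le2$.
\end{ex}

We have shown that, apart from the odd orders for $n=2$ and odd $s$, integrality can force only few interaction orders to vanish, whatever the index. We have not determined $T$ for all parameters, and we have not computed $C$, which depends on the constant in~\cite{KLP}. Two questions remain open. The first is whether the logarithm can be removed from the bound $|T|=O(s\log(nk/s))$. By Theorem~\ref{thm:main}(ii) and (iii), it can when $\nu(\lambda)=O(se)$. The second is whether every non-empty $\PI$ with $n\geq s+2$ is full-dimensional. Lee's examples with $n=s+1$ show that this threshold could not be lowered.

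\end{document}
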